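# Offline Imitation Is Easier than Offline RL: Minimax Rates for Kernel Dynamics under Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning (IL) over horizon $H$ from $n_e$ expert state-action pairs and $n_o$ offline transitions, when the dynamics lie in a kernel class. Chang et al. (2021) bound the error of their algorithm MILO by an expert term plus $\tilde O(H^2(d^*)^2\sqrt{C/n_o})$. Here $d^*$ is an effective dimension and $C$ is a relative condition number. They obtain the same term for offline reinforcement learning (RL), and they note that $C$ can be weakened to a coefficient $D$ that tests one eigenfunction at a time.

We prove lower and upper bounds under both coefficients. For fixed state dimension and polylogarithmic signal-to-noise ratio, the minimax error under $D$ is, up to logarithms and at all sample sizes,
$$\frac{H}{\sqrt{n_e}}+H\min\left\{\frac1{\sqrt N},\ \sqrt{\frac{HD}{n_o}\Big(d^*+\frac{(d^\circ)^2}{N}\Big)}\right\},\qquad N=\lceil n_e/H\rceil,$$
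where $d^\circ\le d^*$ is a second effective dimension. Under $C$ we determine the rate outside one range of sample sizes, and enough demonstrations remove the dimension altogether. Offline RL is polynomially harder. So is imitation by any method that, like MILO, uses the demonstrations only through candidate costs.

## 1 Introduction

Covariate shift makes the errors of an imitator compound over time. Chang et al. [1] showed that a static dataset of transitions can counter it, provided the dataset covers the expert. Their main examples are kernelized nonlinear regulators (KNRs) and Gaussian process (GP) dynamics.

They offer two measures of coverage. The first is the relative condition number: the least $C$ with $\mathbb E_{d^e}g^2\le C\,\mathbb E_\rho g^2$ for all $g$ in the kernel space, where $d^e$ and $\rho$ are the expert and offline distributions. For a universal kernel on a compact domain, this inequality extends to all continuous $g$, so $C$ is just the density-ratio bound.

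The second measure, from their Appendix C.3, is $D=\sup_i\mathbb E_{d^e}\psi_i^2$, where the $\psi_i$ are the kernel's eigenfunctions under $\rho$. It is much weaker. With bounded eigenfunctions, it is finite even when $d^e$ is singular with respect to $\rho$.

Under either measure, their offline error is the same as in offline RL and does not improve with more demonstrations. We ask how far it can be reduced. Our contributions are:

1. **Lower bounds** for every spectral profile and every pair $(C,D)$. The offline data in the hard instances come from a stationary behavior policy.
2. **Matching upper bounds**, with no dependence on the size of the policy class. One of them uses no offline data and has error $\tilde O(H^{3/2}/\sqrt{n_e})$ in any feature dimension.
3. **A separation** of optimal imitation from both offline RL and cost-moment matching.

### 1.1 Related work

**Imitation learning.** Rajaraman et al. [2] prove tabular lower bounds using states that the demonstrations miss, and we borrow this device. Guarantees for behavior cloning depend on the complexity of the policy class [3]. Value-based methods replace this with assumptions on $Q$-functions [4, 5]. Li et al. [6] prove upper and lower bounds for model-based IL with online interaction. None of these works determines the joint dependence on $n_e$ and $n_o$ for kernel dynamics.

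**Offline RL.** Uehara and Sun [7] replace MILO's penalty by a confidence set of models, and we use their planning principle. Wang et al. [8] sharpen its horizon dependence by a variance argument, which we adapt in Lemma 5. Li, Ma and Srebro [9] study how the coverage norm affects the dimension dependence in linear contextual bandits. Our RL upper bound uses standard ingredients and serves as a baseline. The main new question here is how the rate changes with $n_e$.

**Other tools.** Writing a Gaussian as a lattice Gaussian plus continuous noise comes from lattice cryptography [10]. Our second learner uses the classical one-step correction with sample splitting. Lemma 7 follows the covering argument of Srebro, Sridharan and Tewari [11].

## 2 Setting

The horizon is $H\ge2$, the state space is $\mathbb R^{d_S}$, and the initial distribution $d_0$ is known. Transitions are
$$s'=W^*\phi(s,a)+\xi,\qquad \xi\sim\mathcal N(0,I).$$
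The known measurable map $\phi$ takes values in the unit ball of a separable Hilbert space. We do not require $\phi$ to be continuous. The unknown $W^*$ lies in the set $\mathcal W$ of operators whose rows $w_i$ have norm at most $B$, where $B\ge1$.

Write $d^\pi_W$ for the average state-action distribution of $\pi$ under $W$, and $\bar d^\pi_W$ for its state marginal. The expert $\pi_e$ is stationary, and may be stochastic and suboptimal. Let $d^e=d^{\pi_e}_{W^*}$. The learner receives two independent datasets:

- $n_e\ge1$ i.i.d. pairs from $d^e$, with empirical mean $\hat{\mathbb E}_e$;
- $n_o\ge2$ i.i.d. transitions $(s,a,s')$ with $(s,a)\sim\rho$.

**Function classes.** The unknown cost $c$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions. The policy class $\Pi$ consists of all stationary policies. The *gap* of $\pi$ is $H(\mathbb E_{d^\pi_{W^*}}c-\mathbb E_{d^e}c)$.

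Let $\Sigma_\rho=\mathbb E_\rho\phi\phi^\top$ and $\Sigma_e=\mathbb E_{d^e}\phi\phi^\top$. Fix $1\le D\le C\le\infty$ with $D$ finite, and a profile $1=T_1\ge T_2\ge\dots\ge0$.

**Assumption 1.** $\Sigma_\rho$ has an orthonormal eigenbasis $(e_i)$, with eigenvalues $(\mu_i)$, such that:

1. for every $j$, the eigenvalues other than the $j$ largest sum to at most $T_j$;
2. $e_i^\top\Sigma_e e_i\le D\mu_i$ for every $i$;
3. $\Sigma_e\preceq C\Sigma_\rho$.

Item 2 says $\mathbb E_{d^e}\psi_i^2\le D$. Taking $C=\infty$ drops item 3, and taking $D=C$ makes item 2 redundant.

**Definition (effective dimensions).**
$$d^*=\min\{j\ge1:j\ge n_oT_j\},\qquad d^\circ=\min\{j\ge1:j^2\ge n_oT_j\}.$$
The first is the effective dimension of [1]. They satisfy $2\le d^\circ\le d^*\le(d^\circ)^2$.

The minimax error $\mathfrak R$ is the infimum of those $\varepsilon$ for which some learner has gap at most $\varepsilon$, with probability $0.9$, on every instance satisfying Assumption 1. Learners know $B,C,D,T$ and may output history-dependent policies. We define $\mathfrak R_{\rm RL}$ in the same way, with $c$ revealed and no expert data.

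**Notation.** Put
$$N=\lceil n_e/H\rceil,\quad \bar C=\min\{C,Dd^*\},\quad \epsilon_{\rm stat}=\sqrt{\log(2|\mathcal F|)/n_e},\quad L=\log(2Hn_en_o).$$
We write $x\lesssim y$ if $x\le(KBL)^Ky$ for a constant $K$ depending only on $d_S$. The symbol $\Lambda$ denotes a sufficiently large factor of this form. Universal positive constants are written $c_0,c_1$.

## 3 Algorithm

We use three learners and choose among them according to the parameters. They are statistical procedures, and we make no claim of computational efficiency. Approximate minimizers suffice throughout.

**Tests.** Let $\varphi_v$ be the density of $\mathcal N(0,vI)$, and let $K_0$ be a large constant depending on $d_S$. Set $\gamma=1/(K_0\sqrt L)$. Let $y_1,\dots,y_M$ be the points of $\gamma\mathbb Z^{d_S}$ with $\|y\|_\infty\le B+K_0\sqrt L$. Define
$$p_l(z)=\gamma^{d_S}\varphi_{1/2}(z-y_l),\qquad q_l=\mathcal N(y_l,I/2),\qquad q_0=d_0.$$

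For a distribution $\nu$ on $\{0,\dots,M\}$, put $q_\nu=\sum_l\nu_lq_l$ and $r_{\nu,l}=\nu_lq_l/q_\nu$. The latter is a ratio of densities, with $0/0=0$.

Fix an $\ell_1$-net of such $\nu$ with radius $\epsilon=1/(4H^2n_e)$ and size at most $(3/\epsilon)^{M+1}$. A *test* is a pair $(r,p)=(r_{\nu,l},p_{l'})$ with $\nu$ in the net. For a given test, write
$$g_W(s,a)=r(s)\,p(W\phi(s,a))\in[0,1].$$

Both $M$ and the logarithm of the number of tests are $\lesssim1$. Direct differentiation shows that
$$\sqrt p\text{ is 1-Lipschitz},\qquad\|\nabla p\|\le2\sqrt p,\qquad\|\nabla^2p\|\le2.\tag{1}$$

**Model learning and planning.** Split the offline data into halves, with unnormalized Gram operators $G$ and $G'$. Let $\hat W^t$ be the ridge estimator on the first half with regularizer $t$. Let $\check W$ be the ridge estimator on the second half with regularizer $1$. For a set $\mathcal U$ of models, define
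$$\hat\pi(\mathcal U)=\arg\min_{\pi\in\Pi}\ \sup_{W\in\mathcal U}\ \max_{f\in\mathcal F}\big[\mathbb E_{d^\pi_W}f-\hat{\mathbb E}_ef\big].$$

**Learner 1** outputs $\hat\pi(\mathcal V)$, where
$$\mathcal V=\{W\in\mathcal W:\ \|w_i-\hat w_i^{d^\circ}\|_G^2\le\Lambda d^\circ\text{ for all }i\}.$$

**Learner 2** uses the demonstrations to decide where the model must be accurate. Set
$$\alpha=\sqrt{\bar C/n_o},\qquad\beta=d^\circ\sqrt{D/n_o},\qquad\tilde W=\hat W^{\beta/\alpha}.$$
For each test and each row $i$, form $u_i=\hat{\mathbb E}_e[r(s)\,\partial_ip(\tilde W\phi)\,\phi]$. Let $\mathcal V'$ consist of the $W\in\mathcal V$ satisfying, for all tests and rows,
$$\hat{\mathbb E}_e\|(W-\tilde W)\phi\|^2\le\Lambda\alpha\beta,\qquad|\langle w_i-\check w_i,u_i\rangle|\le\Lambda\|u_i\|_{(G'+I)^{-1}}.\tag{2}$$
Output $\hat\pi(\mathcal V')$.

**Learner 3** ignores the offline data. From the expert states it selects an estimate $\hat q$ among the $q_\nu$ with $\nu$ in the net, using Fact (c) of Appendix C. It outputs any $\pi\in\Pi$ satisfying, for all tests, all $W\in\mathcal W$ and all $f\in\mathcal F$,
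$$\Big|\sqrt{\mathbb E_{\hat q\otimes\pi}g_W}-\sqrt{\hat{\mathbb E}_eg_W}\Big|\le\frac\Lambda{\sqrt{n_e}},\qquad|\mathbb E_{\hat q\otimes\pi}f-\hat{\mathbb E}_ef|\le\Lambda\epsilon_{\rm stat}.\tag{3}$$

## 4 Analysis

**General results.** Two offline errors appear:
$$\varepsilon_1=\sqrt{\frac{H\bar C}{n_o}},\qquad\varepsilon_2=\sqrt{\frac{Hd^\circ}{n_o}\min\Big\{C,\frac{Dd^\circ}N\Big\}}.$$
The first is the price of predicting the effect of actions that the expert is seen to take. The second is the price of finding good actions at states that the demonstrations miss.

**Theorem 1 (Lower bound).** Suppose $B\ge7\sqrt{\log2H}$ and $|\mathcal F|\ge2$. Then
$$\mathfrak R\ge c_0H\left(\frac1{\sqrt{n_e}}+\min\Big\{\varepsilon_1,\frac1{\sqrt N}\Big\}+\min\Big\{\varepsilon_2,\frac{\sqrt{\min\{N,d^\circ\}}}N\Big\}\right).$$

The condition on $B$ lets the state retain information for $H$ steps. If $B$ and $d_S$ are constant, any two next-state laws overlap by a constant, and errors do not compound.

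**Theorem 2 (Upper bound).** For all parameter values,
$$\mathfrak R\lesssim H\Big(\epsilon_{\rm stat}+\min\Big\{\varepsilon_1+\varepsilon_2,\frac1{\sqrt N}\Big\}\Big).$$

**Corollary 3 (Minimax rate).** Fix $d_S$, and let $B\ge7\sqrt{\log 2H}$ be polylogarithmic. Theorems 1 and 2 match up to logarithmic factors if any one of the following holds:
$$\text{(i) }N\le d^\circ,\qquad\text{(ii) }n_o\ge Dd^\circ n_e,\qquad\text{(iii) }CN\ge D(d^\circ)^2.$$
In particular, they always match when $C=\infty$.

*Proof.* Case (i) is immediate. If $N>d^\circ$, then $HN\le2n_e$ and $\varepsilon_2^2=HD(d^\circ)^2/(n_oN)$. Condition (ii) then gives $\varepsilon_2^2\le2d^\circ/N^2$. Condition (iii) gives $\varepsilon_2\le\varepsilon_1$, because also $d^*\ge(d^\circ)^2/N$. ∎

Call a learner *moment-based* if it sees each expert pair only through the numbers $(f(s,a))_{f\in\mathcal F}$. Algorithm 1 of [1] is moment-based, whatever model and penalty it computes from the offline data.

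**Theorem 4 (Offline RL and moment matching).** Suppose $B\ge7\sqrt{\log2H}$, and let
$$\varepsilon_{\rm RL}=\min\Big\{1,\sqrt{Hd^\circ\min\{C,Dd^\circ\}/n_o}\Big\}.$$
Then $c_0H\varepsilon_{\rm RL}\le\mathfrak R_{\rm RL}\lesssim H\varepsilon_{\rm RL}$. The lower bound also applies to every moment-based learner, for every $n_e$.

### 4.1 Analysis: KNRs and GPs

The table lists the factor multiplying $H^{3/2}/\sqrt{n_o}$ in the offline error, before truncation.

| | Relative condition number ($D=C$) | Eigenfunction coverage ($C=\infty$) |
|---|---|---|
| Bound stated in [1] | $\sqrt{HC}\,(d^*)^2$ | $\sqrt{HD}\,(d^*)^2$ |
| Offline RL | $\sqrt{Cd^\circ}$ | $\sqrt D\,d^\circ$ |
| Imitation | $\sqrt{C(1+d^\circ\min\{1,d^\circ/N\})}$ | $\sqrt{D(d^*+(d^\circ)^2/N)}$ |

**KNRs.** For rank at most $d$, where $d\ge2$, take $T_j=\mathbf 1\{j<d\}$. Then $d^*=d^\circ=d$ once $n_o\ge d^2$. For example, let $D=1$, $C=\infty$, $H\ge d$, $n_e=Hd$ and $n_o=Hd^3$. Up to logarithms:

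- Offline RL has error $H/\sqrt d$, and moment-based imitation does no better.
- Imitation without offline data also has error $H/\sqrt d$. For the lower bound, apply Theorem 1 with $n_o=2$.
- Optimal imitation from both datasets has error $H/d$.

**GPs.** For eigenvalue decay $j^{-\tau}$ with $\tau>1$, take $T_j=j^{1-\tau}$. Then $d^*\asymp n_o^{1/\tau}$ and $d^\circ\asymp n_o^{1/(\tau+1)}$. The bound of [1] decays only when $\tau>4$. As $N$ grows from $1$ to $(d^\circ)^2$, the dependence of the offline term on $n_o$ improves:

- under $C$, from $n_o^{-\tau/(2\tau+2)}$ to $n_o^{-1/2}$;
- under $D$, from $n_o^{-(\tau-1)/(2\tau+2)}$ to $n_o^{-(\tau-1)/(2\tau)}$.

**Remark (When offline data mitigate covariate shift).** Let $C=\infty$ and $n_e\ge H$, and ignore logarithms. Offline data improve on the rate $H^{3/2}/\sqrt{n_e}$ exactly when $n_o$ exceeds $D(d^*n_e+H(d^\circ)^2)$. They give the linear-horizon rate $H/\sqrt{n_e}$ exactly when $n_o$ exceeds $H$ times this quantity.

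## 5 Conclusion

Demonstrations do more than specify the cost moments to be matched. They also show where the model needs to be accurate, and the optimal rate depends on using this information.

Two questions remain open. Our bounds need not match when conditions (i)–(iii) all fail, which requires finite $C$ and $n_e>\max\{Hd^\circ,n_o/(Dd^\circ)\}$. Also, the logarithmic factors in Theorem 2 have exponents that grow with $d_S$, so we do not determine the dependence on $d_S$ or on large $B$.

## Appendix A. Proofs of the lower bounds

### A.1 A common construction

Take $d_S=1$; any further coordinates can be pure noise. Let $\Phi$ be the standard normal distribution function. Choose $J\ge1$ and $\lambda>0$ with
$$16J\lambda\le T_J.\tag{4}$$
The feature space has orthonormal basis $e_0,\dots,e_J$. Put $R=1+\sqrt{2\log4H}$. For $\theta\in\{\pm1\}^J$, let
$$w_\theta=2Re_0+J^{-1/2}\sum_{i=1}^J\theta_ie_i,\qquad\|w_\theta\|\le2R+1\le B.$$

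**States and actions.** The law $d_0$ is supported on a finite set $S_0$, which almost surely is never revisited. At a state in $S_0$, the *default* action has feature $e_0/2$. Other actions there are specified in A.2 and A.3.

At a state $s\notin S_0$, the default action has feature $\operatorname{sign}(s)e_0/2$. There are also *probe* actions $(i,\pm)$, with features $(\operatorname{sign}(s)e_0\pm e_i)/2$. An action not specified at a state acts as the default.

**Costs.** The class $\mathcal F$ consists of two costs. Both vanish on $S_0$, and elsewhere
$$c_\pm(s,a)=\tfrac12\mathbf 1\{\pm s>0\}+\tfrac12\mathbf 1\{a\text{ is a probe}\}.$$
Larger classes are obtained by adding constant functions.

Outside $S_0$, every action flips the sign of the state with probability at most $\Phi(1-R)\le1/(8H)$. The cost-to-go of never probing depends only on this sign and is at most $H/2$. A probe therefore costs $1/2$ and saves at most $1/16$.

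By the performance difference identity, removing all probes from a policy cannot increase either cost. We may thus assume that the learner never probes. Our experts never probe either. The gap under $c_\pm$ is then
$$\pm\Gamma\big(\mathbb P^\pi(s_2>0)-\mathbb P^{\pi_e}(s_2>0)\big),\qquad\Gamma=\tfrac12\sum_{u=0}^{H-2}(1-2\Phi(-R))^u\ge\tfrac{3H}{16}.\tag{5}$$

**Offline data.** Pick distinct $\mu_1,\dots,\mu_J\in[\lambda,2\lambda]$. The behavior policy plays the default on $S_0$. Elsewhere it probes coordinate $i$ with probability $4\mu_i/(1-1/H)\le16\lambda$, using a uniform sign, and otherwise plays the default. By (4), these probabilities sum to at most one.

Let $\rho$ be its occupancy distribution. Then $\Sigma_\rho=\operatorname{diag}(1/4,\mu_1,\dots,\mu_J)$, and (4) gives item 1 of Assumption 1.

Because the probe signs are uniform, $\rho$ does not depend on $\theta$. If $\theta$ and $\theta'$ differ in $j$ coordinates, the offline datasets therefore satisfy
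$$\mathrm{KL}=\tfrac{n_o}2\|w_\theta-w_{\theta'}\|_{\Sigma_\rho}^2\le4n_o\lambda j/J.\tag{6}$$

**Coverage.** Every expert feature will be either $\pm e_0/2$ or orthogonal to $e_0$. Let $S$ be the block of $\Sigma_e$ on $e_0^\perp$. Items 2 and 3 of Assumption 1 hold provided
$$\|S\|\le C\lambda,\qquad\max_iS_{ii}\le D\lambda.\tag{7}$$

### A.2 The term $\varepsilon_2$

Set
$$k=\min\{N,d^\circ-1\},\quad m=\lfloor(d^\circ-1)/k\rfloor,\quad J=km,\quad\lambda=J/(64n_o).$$
Then $d^\circ/4\le J<d^\circ$. Hence $J^2<n_oT_J$, and (4) holds.

Split the $J$ coordinates into $k$ blocks of size $m$. Give each block a decision state of $d_0$-mass $1/(64N)$. One further state, with only the default action, takes the remaining mass.

At a decision state, an action $a\in\{\pm1\}^m$ has feature $bm^{-1/2}\sum_ia_ie_i$, where the sum is over that state's block and
$$b^2=\min\{1,\ NHJ\min\{C,Dm\}/n_o\}.$$
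The mean of $s_2$ is $\delta m^{-1}\sum_ia_i\theta_i$, where $\delta=b/\sqrt k\le1$.

The cost is $c_+$. The expert plays $a_i=-\theta_i$, which is optimal. The default action has mean $R>1$, so we may assume that the learner avoids it at decision states.

The matrix $S$ is block diagonal with rank-one blocks. Thus $\|S\|=b^2/(64NH)$ and $S_{ii}=\|S\|/m$, which gives (7).

Now flip one sign $\theta_i$. By (6) and Pinsker's inequality, the law of the offline data changes by at most $0.18$ in total variation. The expert's mean remains $-\delta$, so its occupancy changes only at one decision state. The law of the expert data therefore changes by at most $n_e/(64NH)\le1/64$. The total change is below $1/4$.

Draw $\theta$ uniformly. Let $Z\in[0,1]$ be the average over $i$ of the probability that the output policy plays $a_i=\theta_i$ at the corresponding state. The two-point testing bound, applied to each coordinate, gives $\mathbb EZ\ge3/8$. Hence $\mathbb P(Z\ge1/4)\ge1/6$, and the same holds for some fixed $\theta$.

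Since $\Phi'\ge0.24$ on $[-1,1]$, equation (5) shows that the gap is at least
$$\frac{3H}{16}\cdot\frac k{64N}\cdot0.48\,\delta Z.$$
Either $k=N$, or $m=1$ and $J=k<N$. In both cases $(k/N)\min\{C,Dm\}=\min\{C,DJ/N\}$. Therefore
$$\Big(\frac{k\delta}N\Big)^2=\min\Big\{\frac k{N^2},\ \frac{HJ}{n_o}\min\Big\{C,\frac{DJ}N\Big\}\Big\}.$$
Since $k\ge\min\{N,d^\circ\}/2$ and $J\ge d^\circ/4$, this proves the third term of Theorem 1.

For the lower bound in Theorem 4, use the same construction with $N$ replaced by $1$. The cost is known, and the law of $(c_+(s,a),c_-(s,a))$ under $d^e$ does not depend on $\theta$. So the argument applies both to RL and to moment-based learners with any $n_e$.

### A.3 The terms $\varepsilon_1$ and $n_e^{-1/2}$

Set $J=d^*-1$ and $\lambda=1/(64n_o)$. Since $J<n_oT_J$, condition (4) holds. We use the two hypotheses $\theta=\sigma\mathbf 1$ with $\sigma=\pm1$.

There is one initial state. It has one non-default action, with feature $\delta J^{-1/2}\sum_{i\ge1}e_i$, where
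$$\delta^2=c_1\min\{1/N,\ H\bar C/n_o\},\qquad c_1\le1/128.$$
This action has mean $\sigma\delta$. We have $\|S\|\le\delta^2/H$ and $S_{ii}\le\delta^2/(HJ)$, so (7) holds.

Let $\omega_\sigma=\Phi(R)-\Phi(\sigma\delta)\in[0.45,0.55]$. A policy that takes the non-default action with probability $x$ has
$$\mathbb P(s_2>0)=\Phi(R)-x\omega_\sigma.$$
Under hypothesis $\sigma$, the expert uses $x_\sigma=1/(4\omega_\sigma)$. Then $|x_+-x_-|\asymp\delta$, while the sign of $s_2$ has the same law under both experts.

Consequently, the two expert distributions agree at all times $t\ge3$. At times $1$ and $2$, their KL divergence is at most that of $(a_1,s_2)$, which is $O(\delta^2)$. By convexity, the expert datasets have KL divergence $O(n_e\delta^2/H)=O(c_1)$. Together with (6), this makes the total variation between the hypotheses at most $1/4$ when $c_1$ is small.

So for some $\sigma$, the learner's $x$ satisfies $|x-x_\sigma|\ge|x_+-x_-|/2$ with probability at least $3/8$. By (5), one of the two costs then gives a gap of order $H\delta$ with probability at least $3/16$. This proves the second term.

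For the first term, set $\delta=0$, fix $\theta$, and use experts $x_\pm=1/2\pm c_1/\sqrt{n_e}$. Each expert pair can be generated from the expert's first action by a procedure that does not depend on the hypothesis. The datasets thus have KL divergence $O(c_1^2)$. The same argument gives a gap of order $H/\sqrt{n_e}$.

All three failure probabilities exceed $0.1$, so Theorem 1 follows. ∎

## Appendix B. Proofs of the upper bounds

We use fewer than ten events, each of probability at least $0.99$. Markov's inequality and a union bound turn any $\lesssim1$ expectation bounds into one such event, at the cost of a factor $\lesssim1$.

The first event is $\max_f|(\hat{\mathbb E}_e-\mathbb E_{d^e})f|\lesssim\epsilon_{\rm stat}$, from Hoeffding's inequality. On it, if $W^*\in\mathcal U$, comparing the planner's objective at its output and at $\pi_e$ gives
$$\operatorname{gap}(\hat\pi(\mathcal U))/H\lesssim\epsilon_{\rm stat}+\sup_{W\in\mathcal U}\mathrm{TV}(d^{\pi_e}_W,d^e).\tag{8}$$

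### B.1 The tests control the occupancy

**Lemma 5.** There is a net point $\nu'$, depending only on the instance, with $\mathrm{TV}(q_{\nu'},\bar d^e)\lesssim1/n_e$ and the following property. Let $\pi$ be stationary and $W\in\mathcal W$. Suppose every test $(r_{\nu',l},p_{l'})$ satisfies
$$|\mathbb E_{\bar d^e\otimes\pi}g_W-\mathbb E_{d^e}g_{W^*}|\le\kappa\sqrt{\mathbb E_{d^e}g_{W^*}}+\eta.$$
Then $\mathrm{TV}(\bar d^\pi_W,\bar d^e)\lesssim\sqrt H\kappa+H\eta+1/n_e$.

*Proof.* **Step 1: a finite latent chain.** We have
$$\varphi_{1/2}(s-y)\,\varphi_{1/2}(y-z)=\varphi_1(s-z)\,\varphi_{1/4}\big(y-\tfrac{s+z}2\big).$$
By Poisson summation, uniformly in $x$,
$$\sum_{y\in\gamma\mathbb Z^{d_S}}\gamma^{d_S}\varphi_{1/4}(y-x)=1+O(e^{-1/\gamma^2}).$$
For $\|z\|_\infty\le B$, the omitted lattice points carry total weight $O(e^{-K_0^2L/2})$. Thus, for large $K_0$,
$$\Big\|\sum_{l\ge1}p_l(z)q_l-\mathcal N(z,I)\Big\|_1\le\epsilon.$$
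In particular, normalizing $(p_l(z))_l$ to a distribution $\bar p(z)$ changes it by at most $\epsilon$ in $\ell_1$.

Consider the process
$$l_1=0,\qquad s_t\sim q_{l_t},\qquad a_t\sim\pi(s_t),\qquad l_{t+1}\sim\bar p(W\phi(s_t,a_t)).$$
Its state-action trajectory is within $O(H\epsilon)$ in total variation of the trajectory of $\pi$ under $W$. The sequence $(l_t)$ is a time-homogeneous Markov chain. Call its kernel $Q'$.

Let $Q$ be the corresponding kernel for $(\pi_e,W^*)$, and let $\nu$ be the average law of $l_1,\dots,l_H$ under $Q$. Choose a net point $\nu'$ within $\epsilon$ of $\nu$. Then $\bar d^e$ is within $O(H\epsilon)$ of both $q_\nu$ and $q_{\nu'}$.

Since $q_\nu r_{\nu,l}=\nu_lq_l$, we have $\mathbb E_{q_\nu}|r_{\nu,l}-r_{\nu',l}|\le2\epsilon$. Hence the two expectations in the hypothesis equal $\nu_lQ'(l,l')$ and $\nu_lQ(l,l')$, up to $O(H\epsilon)$. It follows that
$$\nu_l|Q'(l,l')-Q(l,l')|\le\kappa\sqrt{\nu_lQ(l,l')}+\eta',\qquad\eta'=\eta+O\Big(\frac\kappa{\sqrt H}+\frac1{Hn_e}\Big).\tag{9}$$

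**Step 2: accumulating the errors.** Fix an event for the latent path. Let $U_t\in[0,1]$ be its conditional probability under $Q'$, given $l_1,\dots,l_t$. Under $Q$, let $b_t$ and $\sigma_t^2$ be the conditional mean and variance of $U_{t+1}-U_t$.

Center $U_{t+1}$ at its conditional mean under $Q$, and apply (9) and Cauchy–Schwarz. This gives
$$|b_t|\le\kappa\sqrt{M/\nu_{l_t}}\,\sigma_t+M\eta'/\nu_{l_t}.$$
The two probabilities of the event differ by at most $X=\mathbb E_Q\sum_t|b_t|$.

The conditional mean of $U_{t+1}^2-U_t^2$ is at least $\sigma_t^2-2|b_t|$. Summing over $t$ gives $\mathbb E_Q\sum_t\sigma_t^2\le1+2X$. Also, $\mathbb E_Q\sum_t1/\nu_{l_t}\le H(M+1)$ by the definition of $\nu$. Hence
$$X\le x\sqrt{1+2X}+y,\qquad x=\kappa M\sqrt{2H},\quad y=2HM^2\eta'.$$

If $x>1$, the lemma is trivial. Otherwise, $x\sqrt{1+2X}\le x+x^2+X/2$ gives $X\le4x+2y$. This bounds the total variation between the latent paths, and hence between the mixtures of the $q_l$ that they induce. Step 1 completes the proof. ∎

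### B.2 Ridge estimates

For $t\ge1$, put $A_t=(n_o\Sigma_\rho+tI)^{-1}$. Assumption 1 gives
$$\operatorname{tr}(n_o\Sigma_\rho A_t)\le\mathrm{df}(t):=\min_j\{j+n_oT_j/t\},\qquad\operatorname{tr}(\Sigma_eA_t)\le D\,\mathrm{df}(t)/n_o.\tag{10}$$
Here $\mathrm{df}(t)\le2d^*$ and $\mathrm{df}(t)\le d^\circ+(d^\circ)^2/t$. Bounding the operator norm either by $C/n_o$ or by the trace, we get
$$\|A_t^{1/2}\Sigma_eA_t^{1/2}\|\le\min\{C,D\,\mathrm{df}(t)\}/n_o\le2\alpha^2.\tag{11}$$

**Lemma 6.** With probability at least $0.97$, all of the following hold.

1. For all $t\ge1$, $(G+tI)^{-1}\lesssim A_t$ and $(G'+tI)^{-1}\lesssim A_t$ in the semidefinite order.
2. $W^*\in\mathcal V$, and every $W\in\mathcal V$ satisfies $\|w_i-w_i^*\|^2_{A_{d^\circ}^{-1}}\lesssim d^\circ$ for all $i$.
3. Both $\mathbb E_{d^e}\|(\tilde W-W^*)\phi\|^2$ and $\hat{\mathbb E}_e\|(\tilde W-W^*)\phi\|^2$ are $\lesssim\alpha\beta$.

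*Proof.* Apply Lemma 7 to $u(x,z)=\min\{1,|z_1|\}$, with the first row of $W$ ranging over unit vectors. It gives $n_o\Sigma_\rho\lesssim G+I$, and likewise for $G'$. This proves item 1, an event that depends only on the design.

Given the design, $\hat w_i^t-w_i^*$ is Gaussian with mean $-t(G+tI)^{-1}w_i^*$ and covariance at most $(G+tI)^{-1}$. So for any positive trace-class $S$ that does not depend on the noise,
$$\mathbb E\|\hat w_i^t-w_i^*\|_S^2\le tB^2\|S^{1/2}(G+tI)^{-1}S^{1/2}\|+\operatorname{tr}(S(G+tI)^{-1}).\tag{12}$$

Take $S=G$ and $t=d^\circ$. On the event in item 1, the right side is $\lesssim d^\circ+\operatorname{tr}(GA_{d^\circ})$. By (10), this has mean at most $3d^\circ$. Markov's inequality gives $W^*\in\mathcal V$. The rest of item 2 follows from item 1 and $\|w_i-w_i^*\|\le2B$.

Finally take $S=\Sigma_e$ and $t=\beta/\alpha$. Since $D\le\bar C\le D(d^\circ)^2$, we have $1\le t\le d^\circ$. By (10) and (11), the right side of (12) is $\lesssim t\alpha^2+\beta^2/t=2\alpha\beta$. The expert sample is independent of $\tilde W$, so Markov's inequality gives item 3. ∎

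### B.3 Learner 1

For $W\in\mathcal V$, the KL divergence from the expert's trajectory law under $W^*$ to its law under $W$ is at most
$$\frac H2\sum_i\|w_i-w_i^*\|_{\Sigma_e}^2\lesssim\frac{Hd^\circ\min\{C,Dd^\circ\}}{n_o}.$$
This uses Lemma 6 and (11). Pinsker's inequality and (8) give
$$\operatorname{gap}/H\lesssim\epsilon_{\rm stat}+\varepsilon_{\rm RL}.\tag{13}$$
When $c$ is known, take $\mathcal F=\{c\}$. The expert average is then a constant in the planner's objective and can be dropped, along with $\epsilon_{\rm stat}$. This proves the upper bound in Theorem 4, with $n_e=1$ in the definition of $L$.

### B.4 Learner 2

We first check that $W^*\in\mathcal V'$. The first constraint in (2) holds by Lemma 6.

The vectors $u_i$ are independent of the second half of the offline data. Given them and the design, $\langle\check w_i-w_i^*,u_i\rangle$ is Gaussian. Its mean and standard deviation are both at most $B\|u_i\|_{(G'+I)^{-1}}$ in absolute value. A Gaussian tail bound and a union bound over all tests give the second constraint.

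Now fix one of the $M(M+1)$ tests in Lemma 5. These tests do not depend on the data. We bound $\mathbb E_{d^e}(g_W-g_{W^*})$ uniformly over $W\in\mathcal V'$.

**Passing to the sample.** By Lemma 6, the rows of $W-W^*$ lie in a deterministic ellipsoid. The function $g_W-g_{W^*}$ is $2$-Lipschitz in $(W-W^*)\phi$ and vanishes at $W=W^*$. Symmetrization, Fact (b) and Cauchy–Schwarz give, with the supremum over this ellipsoid,
$$\mathbb E\sup_W|(\mathbb E_{d^e}-\hat{\mathbb E}_e)(g_W-g_{W^*})|\lesssim\sqrt{\frac{d^\circ\operatorname{tr}(\Sigma_eA_{d^\circ})}{n_e}}\lesssim\frac\beta{\sqrt{n_e}}.$$

**Linearizing.** Expand both $g_W$ and $g_{W^*}$ around $\tilde W$. By (1), (2) and Lemma 6,
$$|\hat{\mathbb E}_e(g_W-g_{W^*})|\le\sum_i|\langle w_i-w_i^*,u_i\rangle|+2\Lambda\alpha\beta\lesssim\sum_i\|u_i\|_{A_1}+\alpha\beta.$$

**Bounding the directions.** Put $\chi_i=r(s)\,\partial_ip(\tilde W\phi)$ and $\bar u_i=\mathbb E_{d^e}[\chi_i\phi]$. Conditionally on $\tilde W$,
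$$\mathbb E\|u_i-\bar u_i\|_{A_1}^2\le4\operatorname{tr}(\Sigma_eA_1)/n_e\le8\beta^2/n_e,$$
where we used $d^*\le(d^\circ)^2$.

Cauchy–Schwarz and (11) give $\|\bar u_i\|_{A_1}\le\sqrt2\,\alpha\|\chi_i\|_{L_2(d^e)}$. By (1), Lemma 6 and $\alpha\le\beta$,
$$\|\chi_i\|_{L_2(d^e)}\le2\sqrt{\mathbb E_{d^e}g_{W^*}}+2\|(\tilde W-W^*)\phi\|_{L_2(d^e)}\lesssim\sqrt{\mathbb E_{d^e}g_{W^*}}+\beta.$$

Combining these bounds, Lemma 5 applies with $\pi=\pi_e$, $\kappa\lesssim\alpha$ and $\eta\lesssim\alpha\beta+\beta/\sqrt{n_e}$. The policy is the same under both models, so the state and state-action total variations agree. By (8),
$$\operatorname{gap}/H\lesssim\epsilon_{\rm stat}+\sqrt H\alpha+H\alpha\beta+H\beta/\sqrt{n_e}.\tag{14}$$

### B.5 Learner 3

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Lemma 5 and Fact (c) give $h(\hat q,\bar d^e)\lesssim n_e^{-1/2}$.

For any $g$ with values in $[0,1]$, both $|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_{P'}g}|$ and $|\mathbb E_Pg-\mathbb E_{P'}g|$ are at most $h(P,P')$. So for every $\pi$, replacing $\hat q$ by $\bar d^e$ changes the left sides of (3) by $\lesssim n_e^{-1/2}$.

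Apply Lemma 7 to the functions $\sqrt{r(s)p(z)}$. Uniformly over tests and $W\in\mathcal W$,
$$\Big|\sqrt{\hat{\mathbb E}_eg_W}-\sqrt{\mathbb E_{d^e}g_W}\Big|\lesssim n_e^{-1/2}.$$
Hence $\pi_e$ is feasible in (3). Moreover, every feasible $\pi$ satisfies
$$\Big|\sqrt{\mathbb E_{\bar d^e\otimes\pi}g_{W^*}}-\sqrt{\mathbb E_{d^e}g_{W^*}}\Big|\lesssim n_e^{-1/2}.$$

Lemma 5 now applies with $W=W^*$, $\kappa\lesssim n_e^{-1/2}$ and $\eta\lesssim1/n_e$. For $n_e\ge H$ it gives
$$\operatorname{gap}/H\le\mathrm{TV}(\bar d^\pi_{W^*},\bar d^e)+|\mathbb E_{\bar d^e\otimes\pi}c-\mathbb E_{d^e}c|\lesssim N^{-1/2}+\epsilon_{\rm stat}.\tag{15}$$
For $n_e<H$ we have $N=1$, and the final bound is trivial.

### B.6 Proof of Theorem 2

By (15), it suffices to attain $\epsilon_{\rm stat}+\varepsilon_1+\varepsilon_2$ when $\varepsilon_2\le N^{-1/2}$.

If $N=1$ or $C\le Dd^\circ/N$, then $\varepsilon_{\rm RL}\le\varepsilon_2$, and (13) suffices.

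Otherwise $\varepsilon_2=\beta\sqrt{H/N}$, so $\sqrt H\beta\le1$. Also $n_e\ge HN/2$. Therefore $H\alpha\beta\le\sqrt H\alpha=\varepsilon_1$ and $H\beta/\sqrt{n_e}\le\sqrt2\,\varepsilon_2$, and (14) suffices. ∎

## Appendix C. Auxiliary lemmas

We use three published results.

**(a) Covering linear classes** [12]. On any $k$ points of the unit ball, the linear functions of norm at most $B$ have an $\ell_\infty$ cover of radius $t$ with log-cardinality $O(B^2t^{-2}\log(2k+kB/t))$.

**(b) Vector contraction** [13]. Suppose each $F_j:\mathbb R^{d_S}\to\mathbb R$ is $\ell$-Lipschitz. For independent Rademacher signs and any set of arrays $v$,
$$\mathbb E\sup_v\sum_j\sigma_jF_j(v_j)\le\sqrt2\,\ell\,\mathbb E\sup_v\sum_{j,i}\sigma_{ji}v_{ji}.$$

**(c) Density selection** [14]. For any finite family $\mathcal Q$ of distributions, there is an estimator $\hat q\in\mathcal Q$, based on $k$ i.i.d. samples from an arbitrary $P$, with
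$$\mathbb Eh^2(\hat q,P)=O\Big(\min_{q\in\mathcal Q}h^2(q,P)+\frac{\log(2|\mathcal Q|)}k\Big).$$

**Lemma 7.** Let $\mathcal G$ be a finite family of functions $u(x,z)\in[0,1]$ that are $1$-Lipschitz in $z$. Put $u_W(x)=u(x,W\phi(x))$. For $k\le n_en_o$ i.i.d. points,
$$\mathbb E\sup_{u\in\mathcal G,\,W\in\mathcal W}\Big|\sqrt{\hat{\mathbb E}u_W^2}-\sqrt{\mathbb Eu_W^2}\Big|\lesssim\sqrt{\frac{\log(2|\mathcal G|)}k}.$$

*Proof.* For fixed $(u,W)$, let $Y=\hat{\mathbb E}u_W^2$. Since $\operatorname{Var}Y\le\mathbb EY/k$, we have $\mathbb E|\sqrt Y-\sqrt{\mathbb EY}|\le k^{-1/2}$. By Jensen's inequality, it suffices to bound $\mathbb E\sup|\sqrt Y-\sqrt{Y'}|$, where $Y'$ uses an independent sample.

Condition on the $2k$ points, and swap the two members of each pair independently with probability $1/2$. Let $v\in[0,1]^{2k}$ list the values of $u_W$, and put $Z_v=\sum_{j\le k}\sigma_j(v_j^2-v_{k+j}^2)$. Then
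$$|\sqrt Y-\sqrt{Y'}|\le k^{-1/2}\min\{\|v\|_2,\ |Z_v|/\|v\|_2\}.$$

Fix $R\ge1$. On $\{\|v\|_2\le R\}$, the increment $Z_v-Z_{v'}$ is sub-Gaussian with scale $O(R\|v-v'\|_\infty)$. It is also at most $4k\|v-v'\|_\infty$ in absolute value.

By Fact (a), applied to each row of $W$, the vectors $v$ have $\ell_\infty$ entropy $\lesssim\log|\mathcal G|+t^{-2}$ at every scale $t\in[1/k,1]$. Dudley's bound, truncated at scale $1/k$, gives
$$\mathbb E\sup_{\|v\|_2\le R}|Z_v|\lesssim R\sqrt{\log(2|\mathcal G|)}.$$
Vectors with $\|v\|_2\le1$ contribute at most $k^{-1/2}$. Summing over the $O(\log2k)$ dyadic shells $R/2<\|v\|_2\le R$ completes the proof. ∎
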